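# A General Leasing Theorem for Online Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that on each day some pairs of nodes in a network ask to be connected, and links can be leased for any of $k$ durations. Anthony and Gupta showed that if all demands are known in advance, this and every other subadditive leasing problem reduces to $k$-stage stochastic optimization. What if we learn each day's demand only on that day?

For uniform prices (an element's cost times a factor depending on the duration), we turn any $\alpha$-competitive online algorithm for *buying* elements into a randomized $2.45k\alpha$-competitive algorithm for *leasing* them. In the interval model, where leases follow a fixed nested calendar, the ratio is $k\alpha$. This is best possible: for every $k$, $\alpha$ and $\varepsilon>0$ we construct a problem that forces ratio $(k-\varepsilon)\alpha$.

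We also lower the loss in the offline reduction from 4 to an expected 2.45. With constant loss against the best adaptive policy, the reduction extends to random demands, provided the days are independent or the prices uniform. A by-product is a randomized 2.65-approximation for offline metric Facility Leasing.

**Keywords:** Online algorithms, leasing, network design, stochastic optimization.

## 1 Introduction

A planner who leases infrastructure must decide both what to acquire and how long to keep it. Long leases are cheaper per day, but they pay off only if similar demands return. Anthony and Gupta [2] gave a general method for making these decisions. Their General Leasing Theorem reduces the leasing version of any subadditive problem, with $k$ lease lengths, to its $k$-stage stochastic version. The reduction builds its scenario tree out of the future demands, and they left general results for online and stochastic demands as an open problem. *Is there a general leasing theorem for a planner who cannot see the future, and how much must it lose?*

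Online Steiner Forest Leasing is a good example to keep in mind.

> A graph has edge costs $c_e$, and there are lease lengths $\ell_1<\dots<\ell_k$ with price factors $p_1\le\dots\le p_k$. Paying $c_ep_i$ on day $t$ makes edge $e$ available on days $t,\dots,t+\ell_i-1$. Each morning a set $D_t$ of node pairs is revealed, and we must take out enough leases for the available edges to connect every pair. Our cost is compared with that of the best solution in hindsight.

If purchases were permanent, this would be the classical online Steiner forest problem. Many problems have good algorithms in that setting, and we would like to reuse them. The difficulty is that such an algorithm relies on everything it bought earlier, whereas leases expire.

### 1.1 Our Results and Techniques

Prices of the form $c_ep_i$ are called *uniform*. In the *interval model* [19], leases are sold only for the cells of a fixed nested calendar. Throughout, the adversary is oblivious, and $\rho=1+1/\ln2<2.45$.

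**Theorem 1 (Online General Leasing Theorem).** *Let $\Pi$ be a subadditive problem with an $\alpha$-competitive online algorithm. Then the leasing version of $\Pi$, with $k$ lease lengths and uniform prices, has a randomized $\rho k\alpha$-competitive online algorithm. In the interval model the ratio is $k\alpha$.*

The reduction runs a single copy of the given algorithm. Whenever a lease period ends, a coin decides whether to renew that period's purchases on a longer lease or to rewind the algorithm to the start of the period. Using a single copy is what keeps $\alpha$ from compounding over the $k$ levels.

**Corollary 1 (Online Network Leasing).** *With uniform prices, $n$ nodes and $s\ge2$ distinct demand pairs, there are randomized online leasing algorithms with ratio $O(k\log s)$ for Steiner Forest, $O(k\log s\log n)$ for Node-Weighted Steiner Forest, and $O(kr\,\mathrm{polylog}\,n)$ for Survivable Network Design with edge-connectivity requirements at most $r$.*

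For a single element, randomization brings the loss down to $O(\log k)$ [19], and the same dependence on $k$ is known for Steiner Forest and Set Cover [19,1]. One might expect this to hold in general. It does not, and in the interval model even the constant in Theorem 1 is optimal.

**Theorem 2 (The Factor $k$ Is Necessary).** *For every $k\ge1$, $\alpha\ge1$ and $\varepsilon>0$, there are a subadditive problem with a deterministic $\alpha$-competitive online algorithm, and $k$ lease lengths with uniform prices, for which every randomized online leasing algorithm has ratio at least $(k-\varepsilon)\alpha$. This holds in both models, regardless of running time.*

The hard problem is a specially built, very large instance of Group Steiner Tree on a tree.

**Known and Random Demands:** We also strengthen the reduction of [2], which loses a factor of 4. For random demands, our benchmark is the best *adaptive* policy, which may start any lease on any day in response to what it has seen.

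**Theorem 3 (Reductions to Multistage Optimization).** *For a subadditive problem $\Pi$, a $\beta$-approximation for its multistage stochastic version gives the following expected ratios for leasing.*

*(a) For known demands and arbitrary prices: $\rho\beta$, using $k$ stages.*

*(b) For demands independent across days and arbitrary prices: $(\rho+1)\beta$, using $k+1$ stages.*

*(c) For arbitrarily correlated demands, given by an explicit tree of histories, and uniform prices: $2(\rho+1)\beta$. Here the number of stages may grow with the horizon, and inflation may depend on the scenario.*

The factor $\rho$ applies only to lease costs, which lets us improve the ratio of 3 due to Nagarajan and Williamson [20].

**Theorem 4 (Facility Leasing).** *Offline metric Facility Leasing, with arbitrary non-uniform prices, has a randomized polynomial-time $2.65$-approximation.*

**Related Work.** Meyerson [19] introduced online leasing with the single-element parking permit problem, whose ratio is $\Theta(k)$ for deterministic and $\Theta(\log k)$ for randomized algorithms; see [11] for recent refinements. Other problems have been treated one at a time. Known ratios include $O(\log k\log n)$ for Steiner Forest [19] and a deterministic $O(k\log s)$ for Steiner Tree [6], and there are algorithms for facility location [20,1] and set cover [1]. Our Steiner Forest bound is incomparable with the first of these, and extends the second to forests at the expense of randomization. For the other two problems in Corollary 1 we know of no earlier bounds for general $k$.

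The closest general result is due to Awerbuch, Azar and Bartal [3]. They handle rent-or-buy, the case of one-day and permanent leases, with constant loss, by passing each request to the buying algorithm with probability about rent/buy. Deterministic results for that case appear in [4,8]. Our coins generalize theirs, and the resulting tree-shaped sample resembles multistage Boosted Sampling [14,15], which needs a known distribution and cost shares.

We borrow several other standard devices. Aligned leases come from [19,2]. Revealing a secret one bit at a time is familiar from lower bounds for online set cover [17]. Theorem 3(b) uses an independent simulated input, in the spirit of [12]. Theorem 4 combines our alignment with the primal-dual method of [16,20] and greedy augmentation [10,18].

## 2 Models and Notation

A problem $\Pi$ has a finite set of *elements* and, for each set $D$ of *clients*, a family $\mathsf{Sols}(D)$ of element sets that *serve* $D$. Adding elements or removing clients preserves feasibility. We assume $\Pi$ is *subadditive*: if $F$ serves $D$ and $F'$ serves $D'$, then $F\cup F'$ serves $D\cup D'$.

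In the leasing version, a lease of *type* $i$ on element $e$ lasts $\ell_i$ days and costs $c_e(\ell_i)$. The elements held on day $t$ must serve $D_t$. We may assume $c_e(\ell_1)\le\dots\le c_e(\ell_k)$, since a longer lease can stand in for a shorter one.

**Definition 1 (Uniform Prices).** *Prices are* uniform *if $c_e(\ell_i)=c_ep_i$ for some base costs $c_e\ge0$ and factors $0<p_1\le\dots\le p_k$.*

The uniform model of [2] is the case of equal base costs. We write $c(F)=\sum_{e\in F}c_e$.

**Online Algorithms.** An online algorithm $\mathcal A$ for $\Pi$ starts with no elements, reads a sequence $Q$ of demand sets, and buys elements irrevocably to serve each set on arrival. Let $\mathcal A(Q)$ be everything it has bought, and $\mathrm{opt}(Q)$ the least base cost of serving all of $Q$. The algorithm is *$\alpha$-competitive* if $\mathbf E[c(\mathcal A(Q))]\le\alpha\,\mathrm{opt}(Q)$ for each fixed $Q$.

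**Stochastic Optimization.** We describe a multistage instance by its scenario tree, with probabilities absorbed into the costs. Each node has a cost for each element, and each leaf has a demand. We buy elements at nodes, at minimum total cost, so that those bought along each root-to-leaf path serve the leaf. Dividing a node's costs by the probability of reaching it gives the usual recourse model, with one stage per level.

## 3 Observations and Reductions

**Structure of Solutions.** A *grid* consists of $k$ partitions of the days into intervals called *cells*. A level-$i$ cell has at most $\ell_i$ days, and for $i>1$ it is a union of level-$(i-1)$ cells, its *children*. Cells of different levels count as different even if they contain the same days. Level-$k$ cells are *top* cells.

An *aligned* lease holds $e$ for one level-$i$ cell at cost $c_e(\ell_i)$. In the interval model the grid is fixed and only aligned leases are sold. In either model, paying $c_e(\ell_i)$ on any day of a level-$i$ cell secures $e$ for the rest of that cell.

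**Lemma 1 (Random Grid).** *There is a random grid, chosen independently of the demands, in which every fixed lease of type $i$ meets at most $\rho$ level-$i$ cells in expectation. Hence any solution can be aligned while multiplying its expected lease cost by at most $\rho$.*

*Proof.* Draw $u$ uniformly from $[0,1)$, and let $g_i$ be the largest number of the form $2^{j+u}$, $j\in\mathbb Z$, that is at most $\ell_i$. Draw $\xi$ uniformly from $[0,g_k)$. The level-$i$ cells are the nonempty sets of days in the intervals $[\xi+mg_i,\xi+(m+1)g_i)$, $m\in\mathbb Z$. They are nested and have at most $\ell_i$ days.

Given $u$, a lease of type $i$ meets at most $1+\ell_i/g_i$ level-$i$ cells in expectation. Since $\log_2(\ell_i/g_i)$ is uniform on $[0,1)$, we have $\mathbf E[\ell_i/g_i]=1/\ln 2$. To align a solution, replace each lease by aligned leases for the cells of its level that it meets. ∎

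## 4 Algorithms for Online Leasing Problems

### 4.1 Reduction to Online Optimization

By Lemma 1, Theorem 1 follows from the next statement.

**Theorem 5 (Reduction on a Fixed Grid).** *Suppose prices are uniform and $\mathcal A$ is $\alpha$-competitive for $\Pi$. For every grid there is a randomized online leasing algorithm whose expected cost is at most $k\alpha$ times that of the best aligned solution.*

*Proof.* We treat each top cell separately, so fix one. Independently mark each cell of level $i<k$ as *kept* with probability $p_i/p_{i+1}$. Define two sequences of demand sets for each cell $v$.

- The *sample* $L_v$ of a level-1 cell lists the demands of its days. At higher levels, $L_v$ is the concatenation, in time order, of the samples of the kept children.
- The *past* $P_v$ of the top cell is empty. For a child $u$ of $v$, the past $P_u$ is $P_v$ followed by the samples of the kept siblings preceding $u$.

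Use one random string for $\mathcal A$ throughout, independent of the marks, and set
$$Y_v=\mathcal A(P_vL_v)\setminus\mathcal A(P_v).$$
Extending the input only enlarges the output of $\mathcal A$. So above level 1,
$$Y_v\text{ is the disjoint union of the sets }Y_u\text{ over the kept children }u\text{ of }v.\tag{1}$$

**The Algorithm.** Feed each day's demand to $\mathcal A$, and take type-1 leases on the elements it buys in response. When a non-top cell $u$ ends, do the following, handling lower levels first.

- If $u$ is not kept, restore $\mathcal A$ to its state at the start of $u$.
- If $u$ is kept, leave $\mathcal A$ as it is. If the parent of $u$ continues, lease $Y_u$ on the next day for the rest of the parent cell.

Thus $\mathcal A$ has read exactly $P_v$ when a cell $v$ begins, and at most $k$ saved states are needed.

Consider a day in a level-1 cell $v$. The set $\mathcal A(P_v)$ is the union of the sets $Y_u$ over the kept earlier siblings $u$ of $v$ and of its ancestors. Each such set is leased for the parent of $u$, which contains the current day. Everything else that $\mathcal A$ currently owns was leased during $v$. So we hold the entire current solution of $\mathcal A$, and it serves today's demand.

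**Every Level Costs the Same.** We pay at most $\sum_i C_i$, where $C_i=p_i\sum_{v\text{ at level }i}c(Y_v)$. The set $Y_u$ depends only on the random string and on the marks of earlier cells and proper descendants of $u$. It is therefore independent of the mark of $u$. By (1),
$$\mathbf E[C_{i+1}]=p_{i+1}\sum_{u\text{ at level }i}\frac{p_i}{p_{i+1}}\,\mathbf E[c(Y_u)]=\mathbf E[C_i].$$

**The Top Level.** Let $L$ be the sample of the top cell, and let an optimal aligned solution lease $Y_v^*$ for each cell $v$. Say that $v$ *survives* if all non-top cells on its path to the top, including $v$ itself, are kept. At level $i$ this has probability $p_i/p_k$.

All cells containing a day of $L$ survive, so the union of the sets $Y^*_v$ over surviving cells serves $L$. Since $L$ is independent of the random string of $\mathcal A$,
$$\mathbf E[C_k]\le\alpha p_k\,\mathbf E[\mathrm{opt}(L)]\le\alpha\sum_i p_i\sum_{v\text{ at level }i}c(Y_v^*).$$
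Our expected cost is at most $k\,\mathbf E[C_k]$, which proves the theorem. ∎

### 4.2 Leasing Algorithms from Existing Online Algorithms

The proof applies $\mathcal A$ only to subsequences of the input. Hence $\alpha$ may be a nondecreasing function of the number of distinct clients. Corollary 1 now follows from the known ratios below.

| Problem | Online ratio for buying | Online ratio for uniform leasing |
|---|---|---|
| Steiner Forest | $O(\log s)$ [5] | $O(k\log s)$ |
| Node-Weighted Steiner Forest | $O(\log s\log n)$ [7] | $O(k\log s\log n)$ |
| Survivable Network Design | $O(r\,\mathrm{polylog}\,n)$ [13] | $O(kr\,\mathrm{polylog}\,n)$ |

## 5 A Matching Lower Bound

Our hard problem offers two ways to serve a client. The first requires a secret key, which only the offline optimum knows. In the second, each purchase builds on earlier ones, and holding purchases made for past clients lowers the cost of serving new clients. We tune the costs so that, however much of the past an algorithm holds, each level adds nearly $\alpha$ to its ratio.

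### 5.1 The Construction

We build the instance in heights $i=1,\dots,k$, with $p_1=1$. The step from height $i$ to $i+1$ has its own parameters $B$, $K$, $w$ and $p_{i+1}>p_i$, chosen in Lemma 3. Two further integers, $H$ and $N$, are chosen last.

**Tokens.** We define a node-weighted rooted tree $\Gamma_i$, whose leaves are called *tokens*, and a function $f_i$ on sets of tokens. The tree $\Gamma_1$ is a single node of weight 1, and $f_1(R)=|R|$.

To form $\Gamma_{i+1}$, take the prefix tree of the strings over $\{1,\dots,H\}$ of length at most $B$. Give the empty string weight 0 and all others weight $w$. Below each nonempty string hang a copy of $\Gamma_i$. A token is now a pair $(\lambda,y)$, where $\lambda$ is a nonempty string and $y$ is a token of $\Gamma_i$.

From here on $\lambda$ and $\mu$ denote nonempty strings, and $\mu\preceq\lambda$ means that $\mu$ is a prefix of $\lambda$. For a token set $R$, let $R_\lambda=\{y:(\lambda,y)\in R\}$, and put
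$$x_\mu(R)=\sum_{\lambda\succeq\mu}f_i(R_\lambda),\qquad f_{i+1}(R)=\sum_\lambda f_i(R_\lambda)+\sum_\mu w\left(1-e^{-x_\mu(R)/K}\right).$$
The following properties hold by induction.

1. $f_i$ is monotone and submodular, and $f_i(\emptyset)=0$. This uses the fact that an increasing concave function of a monotone submodular function is submodular.
2. Adding a new token raises $f_i$ by at least 1.
3. $f_i(R)$ is at most the weight of the union of the root paths of $R$. Indeed, the term for $\mu$ is at most $w$, and it vanishes unless $R$ has a token below $\mu$.

A *link* is a nonempty sequence $q$ of distinct tokens. Its *value* $\phi_i(q)$ is the increase in $f_i$ when its last token is added to the others. Its *prefixes* are its nonempty initial segments, including itself.

**Time.** Set $\ell_1=N$ and $\ell_{i+1}=2B\ell_i$. We use the regular grid with these lengths, on a single top cell of $T=\ell_k$ days. The top cell is *busy*. The children of a busy cell are alternately busy and idle, starting with a busy one, and idle cells contain no demand. Busy level-1 cells are called *blocks*.

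Give each busy non-top cell an independent uniform *label* in $\{1,\dots,H\}$. For such a cell $u$, let $\lambda(u)$ be the string of labels of its earlier busy siblings, followed by its own label. The strings of the ancestors of $u$, and then $\lambda(u)$, lead down $\Gamma_k$ to a string node $\gamma(u)$. The *token of a block* $u$ is the copy of $\Gamma_1$ hanging directly from $\gamma(u)$.

**The Problem.** The problem $\Pi$ has two kinds of elements.

- Each link $q$ of height $k$ is an element, with base cost $\alpha\phi_k(q)$.
- For each *key* $\kappa\in\{0,1\}^T$ there is a copy $\Gamma^\kappa$ of $\Gamma_k$. Its nodes are elements, and their base costs are their weights.

A client is a token $y$ together with a bit string of length at most $T$. It is served by all the prefixes of any one link ending in $y$. It is also served by the root path of $y$ in any $\Gamma^\kappa$ whose key extends the client's bit string. A set of clients is served if each of them is, so $\Pi$ is subadditive.

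For the leasing input, draw a uniformly random key. On a day $t$ lying in a block, the only client is the block's token together with the first $t$ bits of the key.

Define $o_1=1$ and $o_{i+1}=B(o_i+p_{i+1}w)$.

**Lemma 2.** *The problem $\Pi$ has a deterministic $\alpha$-competitive online algorithm. Every leasing input above has an aligned solution of cost $o_k$.*

*Proof.* The algorithm lists the distinct tokens in order of arrival and buys every prefix of the list. If $R$ is the set of tokens seen, it pays $\alpha f_k(R)$.

Consider any solution. Let $R_1$ be the tokens of clients that it serves through keyed trees, and $R_2=R\setminus R_1$. By property 3, its keyed nodes cost at least $f_k(R_1)$. Order by length the links it uses for $R_2$, prefixes included. By submodularity, each has value at least the marginal value of its last token given the last tokens of all earlier links. These links therefore cost at least $f_k(R_2)$. The total is at least $f_k(R_1)+f_k(R_2)\ge f_k(R)$.

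For the leasing input, use the tree of the true key. Lease each node $\gamma(u)$ for the parent of $u$, each block's token for that block, and all weight-zero nodes throughout. This costs $o_k$. ∎

### 5.2 The Cost of Using Links

For fixed labels, a *plan* at height $i$ assigns to each block a link ending in its token, called its *chain*. It also leases links for busy cells, so that every prefix of a block's chain is leased for some cell containing the block. Leasing $q$ at level $j$ costs the plan $p_j\phi_i(q)$.

A plan is *causal* if, for every busy non-top cell $u$, no chain of a block preceding $u$ contains a token below $\gamma(u)$.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ the parameters can be chosen, independently of $H$ and $N$, so that for all labels every causal plan at height $k$ costs at least $(k-\varepsilon)o_k$.*

*Proof.* At height 1 every plan costs at least $1=o_1$. Suppose every causal plan at height $i$ costs at least $a>0$, and write $o=o_i$. It suffices to obtain a bound $a'$ at height $i+1$ with $a'/o_{i+1}$ arbitrarily close to $a/o+1$.

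For $\delta\in(0,1)$, set
$$p=p_{i+1}=\frac{p_i}{\delta},\quad b=\frac{o^2}{a},\quad w=\frac bp,\quad \bar a=a+2o+b,\quad \eta=\frac wK,\quad\theta=e^{-\bar a/K}.$$
Fix a causal plan at height $i+1$, and abbreviate $\phi_{i+1}$ to $\phi$.

**Sizes.** Say that a link $q$ *ends at* $\lambda$ if its last token is $(\lambda,y)$. It then *ends below* every $\mu\preceq\lambda$. Its *projection* is the height-$i$ link obtained by retaining the tokens whose first coordinate is $\lambda$ and dropping that coordinate. Its *size* $\sigma(q)$ is the value of the projection.

By telescoping, $x_\mu(q)$ is the total size of the prefixes of $q$ that end below $\mu$. Moreover,
$$\phi(q)=\sigma(q)+\sum_{\mu\preceq\lambda}w\left(e^{-(x_\mu(q)-\sigma(q))/K}-e^{-x_\mu(q)/K}\right).\tag{2}$$

Call a busy child of the top cell *cheap* if the leases for it and its descendants cost less than $\bar a$. Number the cheap children $1,\dots,n$ in time order, and let $\mu_1\preceq\dots\preceq\mu_n$ be their strings. A child *uses* the prefixes of its blocks' chains. A link is *long* if it is leased for the top cell. Since $\phi\ge\sigma$ and all price factors are at least 1,
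$$\text{the non-long links used by a cheap child have total size at most }\bar a.\tag{3}$$

Let $W_j$ be the set of long links used by the cheap children $1,\dots,j$. Let $S_j$ be their total size, and $S_{j,l}$ the total size of those that end below $\mu_l$. Define
$$z_j=\eta\sum_{l\le j}e^{-S_{j,l}/K},\qquad z_0=0.$$
We will show that a large $z_j$ is costly for child $j$, while keeping $z_j$ small requires costly long leases.

**What the Children Pay.** Suppose child $j$ uses a link $q$ that ends at $\mu_j$. By (3), $x_{\mu_l}(q)\le S_{j,l}+\bar a$ for all $l\le j$. The term for $\mu$ in (2) is at least $\eta\,\sigma(q)e^{-x_\mu(q)/K}$, so
$$\phi(q)\ge\theta(1+z_j)\,\sigma(q).$$

Project the chains of child $j$. For each link $q$ as above, lease its projection for the whole child if $q$ is long, and otherwise for the cells within the child for which $q$ is leased. This is a causal plan at height $i$, so it costs at least $a$.

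Charge to child $j$ its own leases, plus $p_i\phi(q)=\delta p\,\phi(q)$ for each long link $q$ that it uses and that ends at $\mu_j$. Then
$$\text{the charge to child }j\text{ is at least }\theta(1+z_j)a.\tag{4}$$
No long link is charged twice, so at least a $1-\delta$ fraction of the cost of each long lease remains uncharged.

**What the Long Leases Cost.** Put $Z=\bar a/a$, and let $m\in\{0,\dots,n\}$ be the largest index with $z_m\le Z$. By (4), each cheap child after $m$ is charged at least $\theta\bar a$.

Order $W_m$ by length, and fix $l\le m$. For a link $q\in W_m$ ending below $\mu_l$, let $r$ be the total size of the earlier links of $W_m$ ending below $\mu_l$. All long proper prefixes of $q$ lie in $W_m$ and come earlier, so (3) gives $x_{\mu_l}(q)-\sigma(q)\le r+\bar a$. Hence the term for $\mu_l$ in (2) is at least
$$\theta w\left(e^{-r/K}-e^{-(r+\sigma(q))/K}\right).$$
Summed over $q$, these bounds telescope to $\theta w(1-e^{-S_{m,l}/K})$. Summing over $l$ and adding the sizes gives
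$$\sum_{q\in W_m}\phi(q)\ge\theta\,(S_m+mw-Kz_m).\tag{5}$$

Causality gives $S_{j-1,j}=0$. Also $S_{j,l}\le S_{j-1,l}+S_j-S_{j-1}$ for every $l$. Therefore
$$z_j\ge(z_{j-1}+\eta)\,e^{-(S_j-S_{j-1})/K}.$$
Take logarithms, sum over $j\le m$, and use $\ln(1+\eta/z)\ge\eta/(z+\eta)$:
$$S_m\ge K\sum_{j=1}^m\ln\Big(1+\frac{\eta}{z_j}\Big)-K\ln\Big(1+\frac{z_m}\eta\Big)\ge\sum_{j=1}^m\frac{w}{z_j+\eta}-K\ln\Big(1+\frac Z\eta\Big).\tag{6}$$

**The Total.** Let $\Delta=pK\big(Z+\ln(1+Z/\eta)\big)$, which does not depend on $B$. Each of the $B-n$ busy children that is not cheap pays at least $\bar a$. Combining (4)–(6) with $pw=b$, the plan costs at least
$$(1-\delta)\theta\left[\sum_{j=1}^m\Big(a+az_j+b+\frac b{z_j+\eta}\Big)+(B-m)\bar a\right]-\Delta.$$
Since $a(z+\eta)+b/(z+\eta)\ge2\sqrt{ab}=2o$, each summand is at least $\bar a-a\eta$. We may therefore take
$$a'=(1-\delta)\theta B(\bar a-a\eta)-\Delta .$$

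On the other hand, $o_{i+1}=B(o+b)$. Choose $\delta$ small, then $K$ large, and then $B\ge1/\delta$ large. The ratio $a'/o_{i+1}$ approaches
$$\frac{\bar a}{o+b}=\frac{(a+o)^2/a}{o(a+o)/a}=\frac ao+1.\qquad∎$$

The condition $B\ge1/\delta$ also ensures that longer leases are cheaper per day.

### 5.3 Proof of Theorem 2

Assume $\varepsilon<1$, and apply Lemma 3 with $\varepsilon/2$. Put $a^*=(k-\varepsilon/2)o_k$, and let $n_0$ be the number of busy cells. Neither depends on $H$ or $N$. Let $M$ be the expected cost of an online algorithm, over its coins and the random input. By Lemma 2 it suffices to show $M\ge(k-\varepsilon)\alpha o_k$, so we may assume $M\le\alpha a^*$.

**The Key Cannot Be Guessed.** Call a day *keyed* if the algorithm serves that day's client through a tree $\Gamma^\kappa$. It must then hold a leaf of a tree whose key agrees with all the bits so far. A lease on a leaf costs at least 1, and its key still agrees $d$ days after the purchase with probability at most $2^{-d}$. The expected number of keyed days is thus at most $2M$. Except with probability $2M/N$, every block has a day that is not keyed.

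**Neither Can the Labels.** On the first such day of a block, the algorithm holds all prefixes of some link ending in the block's token. Take the lexicographically first such link as the block's chain. By property 2, its length is at most the algorithm's total cost.

Let $u$ be a later busy cell. Its label is independent of this chain and of all other labels. Given those, each token of the chain lies below $\gamma(u)$ for at most one value of the label. So this block and this cell violate causality with probability at most $M/H$, and some pair does so with probability at most $n_0^2M/H$.

Each busy non-top cell is followed by an idle cell of the same length, so a lease of type $i$ meets at most one busy level-$i$ cell. Outside the two bad events, the algorithm's leases on links therefore form a causal plan, and the algorithm pays at least $\alpha$ times the plan's cost. Thus
$$M\ge\alpha a^*\left(1-\frac{2\alpha a^*}N-\frac{n_0^2\alpha a^*}H\right).$$
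Taking $N$ and $H$ large completes the proof. ∎

## 6 New Offline and Stochastic Approximations

### 6.1 Reductions to Multistage Stochastic Optimization

We now prove Theorem 3. In each part we draw the grid from Lemma 1, build a collection of scenario trees whose solutions give leasing policies of no greater cost, and bound their expected total optimum. Let $\mathrm{OPT}$ be the expected cost of an optimal policy $\pi$, which we may take to be deterministic.

**Known Demands.** As in [2], use the tree of cells. A level-$i$ cell has costs $c_e(\ell_i)$, and the demand of a level-1 cell is the union of its days' demands. Solutions are exactly the aligned solutions, so Lemma 1 gives (a).

**Independent Demands.** Keep the tree of cells and its costs. Below each level-1 cell, add a leaf $(t,D)$ for each of its days $t$ and each possible value $D$ of $D_t$. This leaf has demand $D$ and costs $\Pr[D_t=D]\,c_e(\ell_1)$. To implement a solution, lease each cell's elements when the cell begins, and take type-1 leases on the elements of $(t,D_t)$ on day $t$.

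To bound the optimum, run $\pi$ on an independent copy $D'_1,D'_2,\dots$ of the demands and align all its leases. This costs at most $\rho\,\mathrm{OPT}$ in expectation. At leaf $(t,D)$, buy the elements that $\pi$ would lease on day $t$ after seeing $D'_1,\dots,D'_{t-1},D$. Together with the earlier leases of the simulated run, they serve $D$.

By independence, $D'_1,\dots,D'_{t-1},D_t$ is distributed as the true history. The leaves therefore cost at most $\mathrm{OPT}$ in expectation, proving (b).

In both (a) and (b), padding with empty cells and days makes the tree of cells regular. In the recourse model, costs then depend only on the element and the stage.

**Correlated Demands.** First scan the lease types from longest to shortest. Retain the longest, and then retain a type only if its price factor is at most half that of the last type retained. Each discarded type can be replaced by a longer one at less than twice the price. At a loss of 2, we may thus assume $p_{i+1}\ge2p_i$. Regard days as level-0 cells and set $p_0=p_1$, so that $p_0+\dots+p_i\le2p_i$.

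For each history $h$ through a day $t$, create a leaf $(h,0)$ carrying that day's demand. For $1\le i\le k$, also create a node $(h,i)$ if $t$ begins a level-$(i-1)$ cell. Node $(h,i)$ has costs $\Pr[h]\,p_ic_e$. Its *interval* runs from $t$ to the end of the current level-$i$ cell. Parents are defined as follows.

- If $t$ begins its level-$i$ cell, the parent is $(h,i+1)$. For $i=k$ the node is a root.
- Otherwise the parent is $(h',i)$, where $h'$ is $h$ truncated to the first day of the previous level-$(i-1)$ cell.

The path from a leaf $(h,0)$ to its root contains exactly the nodes whose history is a prefix of $h$ and whose interval contains $t$. So we can implement a solution by leasing the elements of $(h,i)$, with type $\max\{i,1\}$, when $h$ occurs.

Conversely, suppose $\pi$ leases $e$ with type $i$ on day $t$, after history $h$. This lease is covered by the following intervals:

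- day $t$ itself;
- for each $j=1,\dots,i$, the part of the level-$j$ cell of $t$ that follows its level-$(j-1)$ cell;
- the later level-$i$ cells that the lease meets, of which there are at most $\rho-1$ in expectation.

Each nonempty interval in this list is the interval of nodes at the corresponding level, and begins no earlier than $t$. Buy $e$ at those nodes whose histories extend $h$. For each interval, their probabilities sum to $\Pr[h]$. The expected cost is at most
$$\Pr[h]\,c_e\big(p_0+\dots+p_i+(\rho-1)p_i\big)\le(\rho+1)\Pr[h]\,c_ep_i.$$
Summing over the leases of $\pi$ proves (c). ∎

Part (c) is meant for algorithms whose guarantee does not depend on the number of stages, such as the LP rounding for Vertex Cover in [9].

### 6.2 Facility Leasing

In this problem each *demand* $j$ is a client on a particular day. It must be connected to a facility $f$ leased on that day, at a metric cost $d(f,j)$.

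*Proof of Theorem 4.* Let an optimal solution have lease cost $F^*$ and connection cost $C^*$. Aligning it to the random grid gives lease cost $F'$ with $\mathbf E[F']\le\rho F^*$, and leaves the connections unchanged. Put $x=1.22$.

**Primal-Dual Phase.** Consider the aligned leases $(f,v)$, with costs scaled by $x/3$. Raise a variable $y_j$ from zero at unit rate for every demand. Demand $j$ pays $\max\{0,y_j-d(f,j)\}$ toward each $(f,v)$ whose cell contains its day. A lease is *tight* once it is fully paid. Freeze $y_j$ as soon as $y_j\ge d(f,j)$ for a tight lease containing its day, and call that lease its *witness*. Finally, scan the tight leases from the highest level down. Open each one unless some demand pays a positive amount both to it and to a lease already opened.

Every demand pays toward at most one open lease. If it does, its payment plus its distance to that facility equals $y_j$.

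Any other demand $j$ can connect within distance $3y_j$. This is clear if its witness $(f,v)$ is open. Otherwise, some $j'$ pays both $(f,v)$ and an open lease $(f',v')$ of at least the same level. Both cells contain the day of $j'$, so $v\subseteq v'$. Also, $j'$ froze no later than $(f,v)$ became tight, so $y_{j'}\le y_j$. Hence $d(f',j)\le y_j+2y_{j'}\le3y_j$.

No lease is overpaid, so $\sum_jy_j\le(x/3)F'+C^*$. The unscaled lease cost $F_0$ and the connection cost $C_0$ of our solution therefore satisfy
$$xF_0+C_0\le3\sum_jy_j\le xF'+3C^*.$$

**Greedy Phase.** Lower a threshold $\tau$ continuously from $x$ to 1. Whenever some lease, aligned or not, would save more than $\tau$ times its cost in connections, add it. Let $F$ and $C$ be the current lease and connection costs.

Additions do not increase $F+C/\tau$. Between additions, summing the possible savings over the optimal leases shows $C-C^*\le\tau F^*$. The final cost is thus at most
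$$F_0+\frac{C_0}x+\int_1^x\frac{C^*+\tau F^*}{\tau^2}\,d\tau\le F'+F^*\ln x+\Big(1+\frac2x\Big)C^*.$$
Take expectations. Both $\rho+\ln x$ and $1+2/x$ are less than $2.65$. ∎

## 7 Conclusions

With uniform prices, an online algorithm for buying is enough to lease online. In the worst case over subadditive problems, the loss is exactly $k$ in the interval model, and between $k$ and $2.45k$ when leases may start on any day.

Several questions remain. Theorem 1 needs uniform prices, because one coin renews all of a period's purchases together, and we do not know a non-uniform analogue. The reduction is also randomized, and it would be good to match its ratio deterministically. Finally, our lower bound uses very large instances, so it leaves room for a general reduction whose loss is polylogarithmic in $k$ and the number of elements.
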